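# The spectrum of flipped multilevel Toeplitz matrices beyond the leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n(f)$ be a real $d$-level Toeplitz matrix of order $N=n_1\cdots n_d$, and let $Y_n$ be the exchange matrix. The eigenvalues of $Y_nT_n(f)$ are known to be distributed like $\pm|f|$, which determines $\operatorname{tr}F(Y_nT_n(f))$ up to $o(N)$. Under smoothness assumptions we reduce this error to $o(1)$. If $f$ is Hölder continuous with any positive exponent and $F$ is odd and sufficiently smooth, then the trace is a signed average of $F(f)$ over $\{0,\pi\}^d$, up to an error that vanishes as $\min_j n_j\to\infty$. If $d\ge2$, $f\in C^m$ with $m>d/2$, $F\in C^s$ with $s>d$, and the $n_j$ are of comparable size, we obtain the expansion of the trace down to the constant term. Examples show that continuity of $f$ is not enough for the first result, and that neither $d/2$ nor $d$ can be lowered in the second.

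## 1. Introduction

Mazza and Pestana [14] and, independently, Ferrari, Furci and Serra-Capizzano [8] found the eigenvalue distribution of the real symmetric matrices

$$A_n(f)=Y_nT_n(f),\qquad Y_n=Y_{n_1}\otimes\cdots\otimes Y_{n_d},$$

extending the unilevel results of [7, 13]. Here $f\in L^1([-\pi,\pi]^d)$ has real Fourier coefficients and $Y_{n_j}$ is the exchange matrix of order $n_j$. Write $F_e$ and $F_o$ for the even and odd parts of a function $F$ on $\mathbb R$. Their theorem says that, for continuous $F$ with compact support,

$$\operatorname{tr}F(A_n(f))=\frac{N}{(2\pi)^d}\int_{[-\pi,\pi]^d}F_e(|f(\theta)|)\,d\theta+o(N)\qquad(\min_j n_j\to\infty).\tag{1.1}$$

In this paper we determine what the term $o(N)$ contains. Our first result concerns the asymmetry between the positive and negative eigenvalues. For every Hölder continuous $f$ and every sufficiently smooth $F$ we prove that

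$$\operatorname{tr}F_o(A_n(f))=2^{-d}\sum_{\varepsilon\in\{0,1\}^d}(-1)^{\sum_j\varepsilon_j(n_j+1)}F_o(f(\pi\varepsilon))+o(1),\tag{1.2}$$

with no restriction on the ratios of the $n_j$ (Theorem 3.5). The faces and edges of the index box therefore contribute nothing, and the asymmetry is asymptotically determined by $2^d$ values of $f$. The rate that we obtain in (1.2) is optimal up to logarithms.

Our second result (Theorem 3.8) is the complete expansion: $\operatorname{tr}F(A_n(f))$ equals a polynomial of degree at most one in each $n_j$, plus the right-hand side of (1.2). It holds for $d\ge2$ and comparable $n_j$ when $f$ has more than $d/2$ derivatives and $F$ has more than $d$. Both thresholds are sharp. Thus we assume more than is needed for (1.1), but some such assumptions are unavoidable.

Flipping allows one to solve nonsymmetric Toeplitz systems by MINRES, whose convergence depends on both halves of the spectrum. Earlier refinements of (1.1) with this motivation concern $d=1$. The asymptotic inertia is given in [9], and localization results, as well as sign alternation for real even $f$, are given in [2]. From (1.2) we obtain the exact inertia, for any $d$ and large $n$, when $f$ is Hölder continuous and the inverses of $T_n(f)$ are uniformly bounded (Corollary 3.6).

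Several results from other areas are close to ours. For $d=1$ and even $f$, the matrix $A_n(f)$ splits into two Toeplitz-plus-Hankel matrices, and the two-point term in (1.2) is implicit in the strong Szegő theorems for those matrices [3, 11]. Signed sums over $\{0,\pi\}^d$ also describe the parity of occupied states in inversion-symmetric insulators [10, 17], and they are discrete relatives of the Atiyah–Bott fixed point formula [1]. Unlike the work on insulators, we assume no spectral gap.

The even part of the trace is a block Szegő problem, treated for $d=1$ by Widom [19]. Higher-order expansions on boxes and polygons go back to [6, 15, 18]. Closest to Theorem 3.8 is the theorem of Dietlein [6] for ergodic operators on cubes. Its sufficient conditions are exponential off-diagonal decay and a test function with more than $2d$ derivatives, or decay of order greater than $4d$ and an analytic test function. To our knowledge, formula (1.2) in the stated generality and the sharp thresholds are new.

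Section 2 fixes the notation and collects standard tools. The theorems are proved in Section 3, the examples and counterexamples are in Section 4, and Section 5 concludes.

## 2. Preliminaries

Here we express traces of functions of $A_n(f)$ through a Hermitian block Toeplitz matrix, and we list the classical estimates that the proofs use.

### 2.1. Notation

For $n=(n_1,\dots,n_d)$ put $\underline n=\min_jn_j$, $\overline n=\max_jn_j$ and $\Lambda_n=\prod_j\{1,\dots,n_j\}$. With $\mathbf 1=(1,\dots,1)$, the matrix $Y_n$ represents the reflection $x\mapsto x^*=n+\mathbf 1-x$ of $\Lambda_n$. On $\mathbb Z^d$ we use $|x|=\max_j|x_j|$ and the cubes $Q(x,\rho)=\{y:|y-x|\le\rho\}$. The coordinate projection onto a set $\Omega$ is $1_\Omega$, and $X(x,y)$ is the $(x,y)$ entry or block of $X$.

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For functions, $\|u\|_\infty=\sup\|u(\cdot)\|$. The degree of a trigonometric polynomial is its largest degree in a single variable. For noninteger $s$, $C^s$ is the Hölder class. Constants $C$ may change from line to line and never depend on $n$.

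### 2.2. Multilevel block Toeplitz matrices and the flip

Let $u$ be a bounded periodic function with values in $\mathbb C^{q\times q}$ and Fourier coefficients $\hat u_k$. The Laurent operator $L(u)$ on $\ell^2(\mathbb Z^d;\mathbb C^q)$ has blocks $\hat u_{x-y}$, and $T_n(u)$ is its compression to $\Lambda_n$. Both have norm at most $\|u\|_\infty$.

**Definition 2.1.** For a matrix $X$ with $q\times q$ blocks indexed by $\Lambda_n$, and a function $u$ defined on $\{0,\pi\}^d$, the *anti-trace* and the *fixed point sum* are

$$\operatorname{atr}X=\sum_{x\in\Lambda_n}X(x^*,x)\in\mathbb C^{q\times q},\qquad \Phi_n[u]=2^{-d}\sum_{\varepsilon\in\{0,1\}^d}(-1)^{\langle\varepsilon,n+\mathbf 1\rangle}u(\pi\varepsilon).$$

Clearly $\|\operatorname{atr}X\|\le N\|X\|$. If $u$ has an absolutely convergent Fourier series, inserting that series gives

$$\Phi_n[u]=\sum_{k\equiv n+\mathbf 1\ (\mathrm{mod}\ 2)}\hat u_k=\sum_{x\in\mathbb Z^d}L(u)(x^*,x).\tag{2.1}$$

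Let $f$ be continuous with real Fourier coefficients, so that the values $f(\pi\varepsilon)$ are real. As in [13, 14], we associate with it the Hermitian symbol

$$g=\begin{bmatrix}0&f\\ \bar f&0\end{bmatrix}.\tag{2.2}$$

Write $A=A_n(f)$ and $D=\operatorname{diag}(Y_n,I)$, and order the unknowns by block component. Since $Y_nT_n(f)Y_n=T_n(f)^T$, we have

$$T_n(g)=D\begin{bmatrix}0&A\\A&0\end{bmatrix}D,\qquad F(T_n(g))=D\begin{bmatrix}F_e(A)&F_o(A)\\F_o(A)&F_e(A)\end{bmatrix}D.\tag{2.3}$$

Consequently,

$$\operatorname{tr}F_o(A)=\big(\operatorname{atr}F(T_n(g))\big)_{12},\qquad \Phi_n[F_o(f)]=\big(\Phi_n[F(g)]\big)_{12}.\tag{2.4}$$

### 2.3. Smoothness classes and standard estimates

Let $\mathcal E_r(u)$ be the error of best uniform approximation of $u$ by trigonometric polynomials of degree at most $r$. For $\alpha>0$, the class $\mathcal H^\alpha$ consists of the continuous periodic functions with

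$$\|u\|_{\mathcal H^\alpha}=\|u\|_\infty+\sup_{r\ge1}r^\alpha\mathcal E_r(u)<\infty .$$

By the theorems of Jackson and Bernstein [20], $\mathcal H^\alpha$ contains $C^\alpha$, with equality for noninteger $\alpha$. Freezing one variable does not increase this norm. We use four standard facts; see [20] for P1 and [4] for the matrix calculus.

**P1.** The de la Vallée Poussin mean $V_r^{(j)}$ in the variable $\theta_j$ is a convolution with a real even kernel of $L^1$ norm at most 3. It preserves the Fourier coefficients with $|k_j|\le r$ and removes those with $|k_j|\ge2r$. Hence, with $V_r=V_r^{(1)}\cdots V_r^{(d)}$,

$$\|u-V_r^{(j)}u\|_\infty\le4\mathcal E_r(u),\qquad\|u-V_ru\|_\infty\le(1+3^d)\mathcal E_r(u),\qquad\|V_r^{(j)}u\|_{\mathcal H^\alpha}\le3\|u\|_{\mathcal H^\alpha}.$$

**P2.** If $K\ge e^2b|t|$, the Taylor polynomial $p$ of degree $K$ of $\lambda\mapsto e^{it\lambda}$ satisfies $|e^{it\lambda}-p(\lambda)|\le e^{-K}$ on $[-b,b]$.

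**P3.** For bounded operators, Duhamel's formula reads

$$e^{itB}-e^{itB'}=i\int_0^te^{i(t-t')B'}(B-B')e^{it'B}\,dt'.$$

In particular, $\|e^{it(B+E)}\|\le e^{|t|\|E\|}$ if $B$ is Hermitian.

**P4.** For Hermitian matrices $B,E$ and $G\in C^2(\mathbb R)$, the Daleckii–Krein formula gives

$$\|G(B+E)-G(B)\|_2\le\|G'\|_\infty\|E\|_2,\qquad\big|\operatorname{tr}[G(B+E)-G(B)-EG'(B)]\big|\le\tfrac12\|G''\|_\infty\|E\|_2^2 .$$

## 3. Main results

We first prove (1.2), working with an arbitrary Hermitian block symbol, and then turn to the complete expansion.

### 3.1. The spectral asymmetry

For banded matrices and polynomial test functions the formula is exact.

**Lemma 3.1.** *Let $d=1$, let $h$ be a matrix-valued trigonometric polynomial of degree at most $r$, and let $p$ be a polynomial of degree at most $K$. If $Kr<n$, then $\operatorname{atr}p(T_n(h))=\Phi_n[p(h)]$.*

*Proof.* Let $k\le K$. The block $L(h)^k(x^*,x)$ is a sum over paths $x=x_0,\dots,x_k=x^*$ with steps of length at most $r$. Since $x_0+x_k=n+1$,

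$$\Big|x_l-\frac{n+1}2\Big|\le\frac{|x_l-x_0|+|x_l-x_k|}2\le\frac{kr}2\le\frac{n-1}2 .$$

All these paths therefore lie in $\Lambda_n$, and (2.1) gives the claim. ∎

For a Hölder symbol, a trigonometric polynomial of degree less than $\overline n$ need not be closer than a multiple of $\overline n^{-\alpha}$, while the obvious perturbation bound for the anti-trace loses a factor $N$. The next proposition is the key step. It replaces that factor by a power of $\log\overline n$. In the rest of this subsection,

$$\tau=1+|t|,\qquad \ell=\log(3\overline n).$$

**Proposition 3.2.** *Let $\alpha>0$, and let $g_1,g_2$ be Hermitian $q\times q$ symbols whose $\mathcal H^\alpha$ norms are at most $H$. There are $\kappa_0=\kappa_0(d,\alpha)$ and $C=C(d,q,\alpha,H)$ such that, for all $n$ and all real $t$,*

$$\big\|\operatorname{atr}\big(e^{itT_n(g_1)}-e^{itT_n(g_2)}\big)\big\|\le C(\tau\ell)^{\kappa_0}\|g_1-g_2\|_\infty .$$

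*Proof.* Let $C_2=\max\{2d,e^29^dH\}$, let $C_1=C_1(d,H)$ be a constant fixed in Step 3, and put

$$r=\lceil(C_1\tau\ell^{3d})^{1/\alpha}\rceil,\qquad K=\lceil C_2\tau\ell\rceil,\qquad\rho=2rK,\qquad R=3\rho .$$

Since $R\le C(\tau\ell)^{1+3d/\alpha}$, it is enough to prove the bound $CR^d\tau\ell^{4d}\|g_1-g_2\|_\infty$. If $R\ge\overline n$, this follows from $N\le R^d$ and P3. Otherwise choose a multiple $M$ of $R$ in $[3\overline n,4\overline n]$. Regard $\Lambda=\Lambda_n$ as a subset of $\mathbb Z_M^d$, and extend matrices indexed by $\Lambda$ by zero to $\ell^2(\mathbb Z_M^d;\mathbb C^q)$.

*Step 1: a norm that controls the anti-trace.* The norm is of Wiener type, in the spirit of Sjöstrand's algebra [16]. Let $\Gamma$ be the group of translations of $\mathbb Z_M^d$ by vectors whose coordinates are multiples of $R$. Each character $\chi$ of $\Gamma$ has a joint eigenspace $\mathcal K_\chi$ of dimension $qR^d$, with orthogonal projection $\Pi_\chi$. Define

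$$X_\chi=\sum_\psi\Pi_{\chi\psi}X\Pi_\psi,\qquad\|X\|_\Gamma=\sum_\chi\|X_\chi\|.$$

Then $X=\sum_\chi X_\chi$, and the following four properties hold.

(a) *The norm is submultiplicative, $\|X\|_\Gamma\le M^d\|X\|$, and $\|X\|_\Gamma=\|X\|$ if $X$ commutes with $\Gamma$.* Indeed, $(XX')_\chi=\sum_\psi X_{\chi\bar\psi}X'_\psi$ and $\|X_\chi\|\le\|X\|$. If $X$ commutes with $\Gamma$, only the trivial character contributes.

(b) *If $Q$ is a product of intervals, then $\|1_Q\|_\Gamma\le(4\ell)^d$.* Multiplication by $e^{2\pi i\langle\xi,x\rangle/M}$ has a single nonzero component, so its norm is 1. The discrete Fourier coefficients of the indicator of an interval are at most $1$ for $\xi=0$ and at most $1/(2|\xi|)$ for $1\le|\xi|\le M/2$. Their moduli sum to at most $2+\log M\le4\ell$.

(c) *If $X=1_\Lambda X1_\Lambda$, then $\|\operatorname{atr}X\|\le q(2R)^d\|X\|_\Gamma$.* Let $J$ be the reflection $x\mapsto x^*$ of $\mathbb Z_M^d$, and let $U\in\mathbb C^{q\times q}$ with $\|U\|\le1$ act on each site. Conjugation by $J$ inverts translations, so $UJX_\chi$ maps $\mathcal K_\psi$ into $\mathcal K_{\overline{\chi\psi}}$. Only the characters with $\psi^2=\bar\chi$ contribute to its trace. There are at most $2^d$ of them, because the character group is a product of $d$ cyclic groups. Hence $|\operatorname{tr}(UJX_\chi)|\le2^dqR^d\|X_\chi\|$. Sum over $\chi$, use $\operatorname{tr}(UJX)=\operatorname{tr}(U\operatorname{atr}X)$, and maximize over $U$.

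(d) *For bounded $u$, we have $\|T_n(u)\|_\Gamma\le3^d(4\ell)^{2d}\|u\|_\infty$.* Let $Z(u)$ be the block circulant with

$$Z(u)(x,y)=\sum_{k\equiv x-y\ (\mathrm{mod}\ M)}\widehat{(V_{\overline n}u)}_k .$$

It is unitarily similar to a block diagonal matrix of samples of $V_{\overline n}u$, so $\|Z(u)\|\le3^d\|u\|_\infty$. Since $M\ge3\overline n$, P1 gives $T_n(u)=1_\Lambda Z(u)1_\Lambda$. Now apply (a) and (b).

*Step 2: a banded approximation.* Let $g\in\{g_1,g_2\}$ and $h=V_rg$. We claim that

$$\|e^{it'T_n(h)}\|_\Gamma\le C_0\ell^d\qquad(|t'|\le|t|),\tag{3.1}$$

where $C_0$ depends only on $d$.

For $\Omega\subset\mathbb Z_M^d$ put $Z_\Omega=1_\Omega Z(h)1_\Omega$. This matrix is Hermitian, has norm at most $9^dH$, and connects only sites at cyclic distance at most $2r$. By P2 there is a polynomial $p$ of degree at most $K$ that is within $M^{-d}$ of $e^{it'\lambda}$ on $[-9^dH,9^dH]$. In particular $\|p(Z_\Omega)\|\le2$ for every $\Omega$, and (a) gives

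$$\|e^{it'T_n(h)}-p(Z_\Lambda)1_\Lambda\|_\Gamma\le1 .$$

Split each $\{1,\dots,n_j\}$ into the possibly empty middle interval $\{\rho+1,\dots,n_j-\rho\}$ and at most two end intervals with at most $\rho$ points each. This partitions $\Lambda$ into at most $3^d$ boxes $Q=\prod_jI_j$. Fix one of them, and let $I_j^+$ be the $\rho$-neighbourhood of $I_j$ in $\mathbb Z_M$.

If $I_j$ is the middle interval, put $\Omega_j=\mathbb Z_M$. Otherwise $I_j^+$ consists of at most $R$ consecutive points, and we let $\Omega_j$ be the $R$-periodic extension of $I_j^+\cap\{1,\dots,n_j\}$. The set $\Omega=\prod_j\Omega_j$ is $\Gamma$-invariant and agrees with $\Lambda$ on $\prod_jI_j^+$.

A path that starts in $Q$ and has at most $K$ steps of length at most $2r$ cannot leave $\prod_jI_j^+$. Therefore $p(Z_\Lambda)1_Q=p(Z_\Omega)1_Q$. Since $p(Z_\Omega)$ commutes with $\Gamma$, (a) and (b) give $\|p(Z_\Lambda)1_Q\|_\Gamma\le2(4\ell)^d$. Summing over the boxes proves (3.1).

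*Step 3: return to $g$.* Let $b=\sup_{|t'|\le|t|}\|e^{it'T_n(g)}\|_\Gamma$, which is finite. By P3, (3.1), (d) and P1,

$$b\le C_0\ell^d+C'\tau\ell^{3d}r^{-\alpha}b,$$

where $C'$ depends only on $d$ and $H$. Taking $C_1=2C'$ gives $b\le2C_0\ell^d$. This holds for both $g_1$ and $g_2$, with the same group $\Gamma$. Another application of P3 and (d) yields

$$\|e^{itT_n(g_1)}-e^{itT_n(g_2)}\|_\Gamma\le C\tau\ell^{4d}\|g_1-g_2\|_\infty,$$

and (c) finishes the proof. ∎

**Remark 3.3.** Step 1 needs no smoothness. With $R=1$, it shows through (2.4) that $|\operatorname{tr}A_n(f)^k|\le C_{k,d}\,\ell^{2dk}\|f\|_\infty^k$ for every bounded $f$ with real Fourier coefficients and every odd $k$.

We now remove the levels one at a time. Starting with the largest avoids any condition on the ratios of the $n_j$.

**Proposition 3.4.** *Let $\alpha>0$, and let $g$ be a Hermitian $q\times q$ symbol with $\|g\|_{\mathcal H^\alpha}\le H$. There are an integer $\kappa=\kappa(d,\alpha)$ and $C=C(d,q,\alpha,H)$ such that, for all $n$ and all real $t$,*

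$$\big\|\operatorname{atr}e^{itT_n(g)}-\Phi_n[e^{itg}]\big\|\le C\tau^\kappa\,\underline n^{-\alpha}\log^\kappa(3\underline n).$$

*Proof.* Relabel the levels so that $n_d=\overline n$, and put $n'=(n_1,\dots,n_{d-1})$. For a function $G$ and a Hermitian symbol $u$, set

$$\Delta(G,u)=\operatorname{atr}G(T_n(u))-\frac12\sum_{\varepsilon=0}^1(-1)^{\varepsilon(n_d+1)}\operatorname{atr}G\big(T_{n'}(u(\cdot,\pi\varepsilon))\big).$$

When $d=1$, the last anti-trace means $G(u(\pi\varepsilon))$. For $G(\lambda)=e^{it\lambda}$ we show that

$$\|\Delta(G,g)\|\le C(\tau\ell)^{\kappa_1}\overline n^{-\alpha},\qquad\kappa_1=\kappa_1(d,\alpha).\tag{3.2}$$

Let $K=\lceil C_3\tau\ell\rceil$ with $C_3=\max\{3e^2H,d+\alpha\}$. If $\overline n\le4K$, then $\|\Delta(G,g)\|\le2\overline n^d\le2(4K)^{d+\alpha}\overline n^{-\alpha}$, as required.

Otherwise put $r=\lfloor\overline n/(4K)\rfloor\ge\overline n/(8K)$ and $h=V_r^{(d)}g$. By P1, we have $\|h\|_{\mathcal H^\alpha}\le3H$ and $\|g-h\|_\infty\le C(K/\overline n)^\alpha$. By P2 there is a polynomial $p$ of degree at most $K$ that is within $\overline n^{-d-\alpha}$ of $G$ on $[-3H,3H]$.

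In its last level, $T_n(h)$ is a block Toeplitz matrix generated by $\theta_d\mapsto T_{n'}(h(\cdot,\theta_d))$. This function has degree at most $2r$, and $2rK<n_d$. Lemma 3.1, followed by the anti-trace in the remaining levels, gives $\Delta(p,h)=0$. Hence $\|\Delta(G,h)\|\le2\overline n^{-\alpha}$.

To replace $h$ by $g$, apply Proposition 3.2 with $d$ levels and with $d-1$ levels; when $d=1$, use P3 for the latter. This proves (3.2).

Finally, $\overline n^{-\alpha}\log^{\kappa_1}(3\overline n)\le C\underline n^{-\alpha}\log^{\kappa_1}(3\underline n)$. The proposition follows by induction on $d$, applied to $g(\cdot,0)$ and $g(\cdot,\pi)$. ∎

This gives our first main theorem.

**Theorem 3.5.** *Let $d\ge1$ and $\alpha>0$, and let $f\in\mathcal H^\alpha$ have real Fourier coefficients. Let $\kappa=\kappa(d,\alpha)$ be as in Proposition 3.4. For every $F\in C^{\kappa+2}(\mathbb R)$, uniformly in $n$,*

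$$\operatorname{tr}F_o(Y_nT_n(f))=\Phi_n[F_o(f)]+O\big(\underline n^{-\alpha}\log^\kappa(3\underline n)\big).$$

*Proof.* Only the values of $F$ on $[-\|f\|_\infty,\|f\|_\infty]$ matter, so we may assume that $F$ has compact support. Then $F(\lambda)=\int b(t)e^{it\lambda}dt$ with $|b(t)|\le C(1+|t|)^{-\kappa-2}$. Apply Proposition 3.4 to the symbol (2.2), integrate against $b$, and use (2.4). ∎

**Corollary 3.6.** *Let $f$ be as in Theorem 3.5. Suppose that, along a sequence with $\underline n\to\infty$, the smallest singular value of $T_n(f)$ is at least some $c>0$. For large $\underline n$ in this sequence, the number of positive eigenvalues of $Y_nT_n(f)$ minus the number of negative ones is $0$ if $N$ is even, and $\operatorname{sgn}f(0)$ if $N$ is odd.*

*Proof.* Take a smooth, odd, nondecreasing $F$ that equals $1$ on $[c,\infty)$. The difference in question is $\operatorname{tr}F(A_n(f))$, an integer with the parity of $N$. It is within $o(1)$ of $\Phi_n[F(f)]\in[-1,1]$. For large $\underline n$ it is therefore $0$ when $N$ is even and $\pm1$ when $N$ is odd.

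When $N$ is odd, $\Phi_n[F(f)]$ is the ordinary mean of the numbers $F(f(\pi\varepsilon))$ and does not depend on $n$. If odd $N$ occur infinitely often, this mean must equal $\pm1$. Each of the numbers, including $F(f(0))$, then has that value. ∎

### 3.2. The complete expansion

To reach the optimal smoothness thresholds we need a locality estimate. It is proved with the exponential weights of Combes and Thomas [5]. The use of locality to obtain expansions on boxes follows [6].

**Lemma 3.7.** *Let $r\ge1$, and let $h$ be a Hermitian trigonometric polynomial of degree at most $2r$ with $\|h\|_\infty\le v$ and $\|\partial_jh\|_\infty\le v$ for all $j$. Let $G(\lambda)=\int_{-r}^rb(t)e^{it\lambda}dt$ with $\int|b|\le v$. For $\Omega\subset\mathbb Z^d$ put $B_\Omega=1_\Omega L(h)1_\Omega$. Then, with $C=C(d,v)$, for all $x$ and $\rho$,*

$$\|(I-1_{Q(x,\rho)})G(B_\Omega)1_{\{x\}}\|\le Ce^{-\rho/r}.\tag{3.3}$$

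*If $\Omega$ and $\Omega'$ agree on $Q(x,\rho)$, then also*

$$\|(G(B_\Omega)-G(B_{\Omega'}))1_{\{x\}}\|\le Cre^{-\rho/r}.\tag{3.4}$$

*Proof.* It suffices to treat $G(\lambda)=e^{it\lambda}$ with $|t|\le r$. Let $W$ be multiplication by $y\mapsto e^{\pm(y_j-x_j)/r}$. The banded matrix $WB_\Omega W^{-1}$ is the compression to $\Omega$ of the Laurent operator with symbol $\sum_{l\ge0}(\mp i/r)^l\partial_j^lh/l!$. By Bernstein's inequality, $\|\partial_j^lh\|_\infty\le(2r)^{l-1}v$ for $l\ge1$. Thus $\|WB_\Omega W^{-1}-B_\Omega\|\le4v/r$.

Comparing the exponential series entrywise and using P3, we get

$$\|We^{itB_\Omega}1_{\{x\}}\|=\|e^{itWB_\Omega W^{-1}}1_{\{x\}}\|\le e^{4v}.$$

At each point outside $Q(x,\rho)$, one of the $2d$ weights exceeds $e^{\rho/r}$. This proves (3.3).

For (3.4), note that $(B_\Omega-B_{\Omega'})1_{Q(x,\rho-2r)}=0$. Now use P3, together with (3.3) for the radius $\rho-2r$. ∎

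For $S\subset\{1,\dots,d\}$ write $n^S=\prod_{j\in S}n_j$. Our second main theorem is the following.

**Theorem 3.8.** *Let $d\ge2$. Let $f\in\mathcal H^m$ with $m>d/2$ have real Fourier coefficients, and let $F\in C^s(\mathbb R)$ with $s>d$. There are numbers $c_S$, depending only on $f$ and $F_e$ and vanishing if $F_e=0$, with the following property. For every $\gamma$ with $d<\gamma<\min\{s,2m\}$, uniformly in $n$,*

$$\operatorname{tr}F(Y_nT_n(f))=\sum_{S\subset\{1,\dots,d\}}c_S\,n^S+\Phi_n[F_o(f)]+O(\eta+\eta^{1/2}),\qquad\eta=N\underline n^{-\gamma}.\tag{3.5}$$

*The leading coefficient is $c_{\{1,\dots,d\}}=(2\pi)^{-d}\int F_e(|f|)$. If $\overline n/\underline n$ stays bounded, the remainder is $O(\underline n^{-(\gamma-d)/2})$ and so tends to zero.*

*Proof.* By linearity we may assume that $F$ is real and either even or odd. We may also assume that it has compact support. For $\underline n<4$ all terms in (3.5) are $O(N)=O(\eta)$, so we consider only $\underline n\ge4$.

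Since $d\ge2$, we have $m>1$, $s>2$ and $s-1>d/2$. Fix $\delta\in(0,1)$ so small that

$$(1-\delta)\min\{s,2m\}\ge\gamma,\qquad\beta:=(1-\delta)\min\{s-1,m\}>d/2 .$$

*Step 1: smoothing.* For an integer $r\ge1$ put $f_r=V_rf$ and $g_r=V_rg$, with $g$ as in (2.2). Let $\phi$ be a smooth real even function, supported in $[-1,1]$ and equal to $1$ near $0$. Define $F_r$ by multiplying the Fourier transform of $F$ by $\phi(t/r)$.

Then $F_r$ has the parity of $F$. It is the convolution of $F$ with a rescaled Schwartz kernel of integral one whose higher moments vanish. Taylor's formula and P1 give

$$\|F^{(l)}-F_r^{(l)}\|_\infty\le Cr^{l-s}\quad(l=0,1,2),\qquad\|f-f_r\|_\infty\le Cr^{-m}.\tag{3.6}$$

We have $g\in C^1$, and the Fourier transform of $F$ is $O((1+|t|)^{-s})$. Hence Lemma 3.7 applies to $h=g_r$ and $G\in\{F_r,F_r'\}$, with $v$ independent of $r$.

Given an integer $\nu\ge4$, take $r=\lceil\nu^{1-\delta}\rceil$ and $\rho=\lfloor\nu/4\rfloor$. We write $O(\nu^{-\infty})$ for quantities, such as $re^{-\rho/r}$, that decay faster than every power of $\nu$. Let $\underline n\ge\nu$, and put $A=A_n(f)$, $A^{(r)}=A_n(f_r)$ and $E=A-A^{(r)}$. Then $\|E\|_2^2\le CNr^{-2m}$, so (3.6) and P4 yield

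$$\operatorname{tr}F(A)=\operatorname{tr}F_r(A^{(r)})+\operatorname{tr}\big(EF_r'(A^{(r)})\big)+O(N\nu^{-\gamma}).\tag{3.7}$$

*Step 2: even $F$.* With $B_\Omega=1_\Omega L(g_r)1_\Omega$, define

$$\psi(\Omega,x)=\tfrac12\operatorname{tr}\Big[\big(F_r(B_\Omega)+L(g-g_r)F_r'(B_\Omega)\big)(x,x)\Big].$$

By (2.3), the two traces on the right of (3.7) add up to $\sum_{x\in\Lambda_n}\psi(\Lambda_n,x)$. By (3.4),

$$\psi(\Lambda_n,x)=\psi(\Lambda_n\cap Q(x,\rho),x)+O(\nu^{-\infty}).$$

By translation invariance, the first term on the right depends only on the $d$ pairs

$$\big(\min\{x_j-1,\rho\},\ \min\{n_j-x_j,\rho\}\big).$$

As $x_j$ runs from $1$ to $n_j$, this pair equals $(\rho,\rho)$ exactly $n_j-2\rho$ times. It takes each of the values $(l,\rho)$ and $(\rho,l)$ with $0\le l<\rho$ once. Thus there is a polynomial $P_\nu(n)=\sum_Sc_{S,\nu}n^S$ such that

$$|\operatorname{tr}F(A)-P_\nu(n)|\le CN\nu^{-\gamma}\qquad\text{whenever }\underline n\ge\nu.\tag{3.8}$$

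It follows that $|P_{2\nu}-P_\nu|\le C\nu^{d-\gamma}$ on $\{2\nu,4\nu\}^d$. Interpolation at these points gives

$$|c_{S,2\nu}-c_{S,\nu}|\le C\nu^{d-|S|-\gamma}.$$

Since $\gamma>d$, the coefficients converge along the powers of two to limits $c_S$. For such $\nu$ we have $|c_S-c_{S,\nu}|\le C\nu^{d-|S|-\gamma}$.

Choose the power of two with $\nu\le\underline n<2\nu$. Since $n^S\nu^{d-|S|}\le N$, (3.8) becomes

$$\operatorname{tr}F(A)=\sum_Sc_Sn^S+O(\eta).$$

The same interpolation shows that this relation determines the $c_S$, so they do not depend on $\gamma$, $\delta$ or $\phi$. The leading coefficient is identified by (1.1).

*Step 3: odd $F$, the main term.* Take $\nu=\underline n$. We compare the $(x^*,x)$ blocks of $F_r(B_{\Lambda_n})$ and of $F_r(B_{\mathbb Z^d})=L(F_r(g_r))$.

For both operators, (3.3) shows that the blocks with $|x^*-x|>\rho$ have total norm $O(\nu^{-\infty})$. There are $O(\nu^d)$ other points $x$. Each is within $\rho/2$ of the centre of $\Lambda_n$, and $3\rho/2\le(\nu-1)/2$, so $Q(x,\rho)\subset\Lambda_n$. At these points the two blocks differ by $O(\nu^{-\infty})$, by (3.4).

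Using (2.1), (2.4) and (3.6), we obtain

$$\operatorname{tr}F_r(A^{(r)})=\Phi_n[F_r(f_r)]+O(\nu^{-\infty})=\Phi_n[F(f)]+O(\nu^{-\gamma/2}).\tag{3.9}$$

*Step 4: odd $F$, the linear term.* Let $X=F_r'(A^{(r)})$, and let $\xi_k$ be the Euclidean norm of its diagonal $(X(x+k,x))_x$. The entries of $E$ are $E(x,y)=\widehat{(f-f_r)}_{n+\mathbf 1-x-y}$. Along each diagonal $y=x+k$, these are Fourier coefficients with distinct indices. The Cauchy–Schwarz inequality and Parseval's identity therefore give

$$|\operatorname{tr}(EX)|\le\|f-f_r\|_\infty\sum_{k\in\mathbb Z^d}\xi_k .\tag{3.10}$$

For $a\ge1$ let $r'=\min\{r,\lceil a^{1-\delta}\rceil\}$ and $X'=F_{r'}'(A^{(r')})$. If $r'=r$, then $X'=X$. Otherwise (3.6) and P4 give

$$\|X-X'\|_2\le CN^{1/2}\big((r')^{1-s}+(r')^{-m}\big)\le CN^{1/2}a^{-\beta}.$$

Since $F_{r'}'$ is even, (2.3) shows that $X'$ is the lower right block of $F_{r'}'(T_n(g_{r'}))$. By (3.3), the diagonals of $X'$ with $|k|>a$ have Frobenius norm at most $CN^{1/2}e^{-a/r'}\le CN^{1/2}a^{-\beta}$. Hence

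$$\sum_{|k|>a}\xi_k^2\le CNa^{-2\beta},\qquad\sum_{a<|k|\le2a}\xi_k\le CN^{1/2}a^{d/2-\beta}.$$

Sum over $a=1,2,4,\dots$, and use $\xi_k\le\|X\|_2\le CN^{1/2}$ for $|k|\le1$. As $\beta>d/2$, we get $\sum_k\xi_k\le CN^{1/2}$. So (3.10) is $O(N^{1/2}r^{-m})=O(\eta^{1/2})$. Together with (3.7) and (3.9), this proves (3.5) for odd $F$. ∎

**Remark 3.9.** If $f$ is a trigonometric polynomial and $F(\lambda)=\lambda^{2l}$, the coefficients can be read off by counting paths, as Kac did [12]. Consider the closed lattice paths from the origin with steps $k^1,-k^2,\dots,k^{2l-1},-k^{2l}$. Let $w_j$ be the difference between the largest and the smallest $j$-th coordinate along such a path. The path has $\prod_j(n_j-w_j)_+$ translates inside $\Lambda_n$. Since $A_n(f)^2=T_n(f)^TT_n(f)$, it follows that

$$c_S=(-1)^{d-|S|}\sum_{k^1-k^2+\dots-k^{2l}=0}\hat f_{k^1}\cdots\hat f_{k^{2l}}\prod_{j\notin S}w_j .$$

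## 4. Examples

The first example applies the theorems to symbols from [14]. The other three show that the hypotheses cannot be substantially relaxed.

**Example 1.** For $f=4+e^{i\theta_1}+e^{i\theta_2}$ one has $\operatorname{tr}A_n(f)^2=18n_1n_2-n_1-n_2$. For smooth odd $F$, Theorem 3.5 gives the following limits. The last column is exact for $\underline n\ge4$, by Lemma 3.1 applied in each level.

| Parities of $n_1,n_2$ | Limit of $\operatorname{tr}F(A_n(f))$ | $\operatorname{tr}A_n(f)^3$ |
|---|---|---|
| both odd | $\frac14[F(6)+2F(4)+F(2)]$ | 88 |
| different | $\frac14[F(6)-F(2)]$ | 52 |
| both even | $\frac14[F(6)-2F(4)+F(2)]$ | 24 |

The dense two-level fractional diffusion matrices of [14, Example 2] are also covered, provided that the mesh-dependent weight in their symbol is held fixed. That symbol is a sum of smooth multiples of $(1-e^{i\theta_j})^{\alpha_j}$ with $1<\alpha_j<2$. It lies in $C^m$ for $m=\min_j\alpha_j>1=d/2$, so both theorems apply.

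**Example 2 (continuity is not enough).** Let $u$ be real, even and continuous, and take $f(\theta)=u(2\theta_1)$ and $F(\lambda)=\lambda$. If all $n_j$ are odd, then

$$\operatorname{tr}A_n(f)=\sum_{|k|\le(n_1-1)/2}\hat u_k,\qquad\Phi_n[f]=u(0).$$

By du Bois-Reymond's theorem, these partial sums are unbounded for some such $u$. Thus (1.2) fails for some continuous symbols.

For $u(\theta)=\sum_{l\ge0}2^{-l\alpha}\cos(2^l\theta)$, which belongs to $\mathcal H^\alpha$, the two quantities differ by at least $n_1^{-\alpha}$. Hence the power of $\underline n$ in Theorem 3.5 is optimal.

**Example 3 (Theorem 3.8 fails for $m=d/2$).** Take $f(\theta)=\sum_{l\ge0}2^{-ld/2}\cos(2^l\theta_1)$, which belongs to $\mathcal H^{d/2}$, and $F(\lambda)=\lambda^2$. Then

$$\operatorname{tr}A_n(f)^2=\tfrac12\,n_2\cdots n_d\sum_{l\ge0}2^{-ld}(n_1-2^l)_+ .$$

Let $\nu\ge2$ be a power of two, and let $n_2=\dots=n_d=\nu$. In the second difference over $n_1=\nu/2,\ \nu,\ 3\nu/2$, only the term with $2^l=\nu$ survives, and the result is $1/4$. Every polynomial $\sum_Sc_Sn^S$ has second difference zero. So no expansion of the form (3.5) can have remainder $o(1)$.

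**Example 4 (Theorem 3.8 fails for $s<d$).** We construct $f\in C^\infty$ such that, for each $0<s<d$, there is an odd $F\in C^s$ for which $\operatorname{tr}F(A_n(f))$ is unbounded along $n=(\nu,\dots,\nu)$.

Let $\chi$ be smooth and supported in $[-2,2]$, with $0\le\chi\le1$ and with $\chi=1$ exactly on $[-1,1]$. For small $b>0$, define a smooth even periodic function $u$ by $u(0)=1$ and

$$u'(\theta)=\sin\theta+w(\theta),\qquad w(\theta)=(1-\sin\theta)\,\chi\Big(\frac{\theta-\pi/2}b\Big),\qquad0\le\theta\le\pi .$$

On $[0,\pi]$ we have $0\le u'\le1$, and $u'=1$ exactly on $I=[\pi/2-b,\pi/2+b]$.

With constants independent of $b$, we have $|w|\le Cb^2$ and $|w''|\le C$, and $w$ is supported in an interval of length $4b$. Its sine coefficients are therefore $O(\min\{b^3,bk^{-2}\})$. Writing $u=\sum_{k\ge0}a_k\cos k\theta$, we get $\sum_{k\ge2}k|a_k|\le Cb^2$.

Put $\vartheta_l=l\pi/(\nu+1)$ and $v_l=(\sin x\vartheta_l)_{x=1}^\nu$ for $1\le l\le\nu$, so that $Y_\nu v_l=(-1)^{l+1}v_l$. Let $\widetilde T_\nu(u)$ be the matrix of the sine transform algebra with eigenvectors $v_l$ and eigenvalues $u(\vartheta_l)$.

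Testing on the $v_l$ shows that, for $k\ge1$, row $x$ of $T_\nu(\cos k\theta)-\widetilde T_\nu(\cos k\theta)$ vanishes whenever $k\le x\le\nu+1-k$. This difference thus has rank at most $2(k-1)$ and norm at most $2$. Hence $\|T_\nu(u)-\widetilde T_\nu(u)\|_1\le Cb^2$, and P3 gives

$$z_\nu:=\operatorname{tr}\big(Y_\nu e^{i(\nu+1)T_\nu(u)}\big)=-\sum_{l=1}^\nu e^{i(\nu+1)(u(\vartheta_l)-\vartheta_l)}+O(b^2\nu).$$

The terms with $\vartheta_l\in I$ are all equal, and there are $2b\nu/\pi+O(1)$ of them. The ratio of consecutive terms is $e^{i\pi(u'(\theta)-1)}$ for some $\theta\in(\vartheta_l,\vartheta_{l+1})$. On a closed interval disjoint from $I$, these ratios stay away from $1$ and have bounded total variation, so summation by parts bounds the corresponding sum by a constant. The terms outside $I$ therefore contribute $o(\nu)$. Fixing $b$ small enough, we obtain $c>0$ with $|z_\nu|\ge c\nu$ for all large $\nu$.

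Now let $f(\theta)=\sum_ju(\theta_j)$. The matrix $T_n(f)$ is symmetric, commutes with $Y_n$, and has its spectrum in $[d,\max f]$. Let $\zeta$ be smooth, odd and compactly supported, equal to $0$ near the origin and to $1$ on $[d,\max f]$. The odd functions $G_\nu(\lambda)=\zeta(\lambda)e^{i(\nu+1)|\lambda|}$ satisfy $\|G_\nu\|_{C^s}=O(\nu^s)$, whereas

$$|\operatorname{tr}G_\nu(A_n(f))|=\big|\operatorname{tr}\big(Y_ne^{i(\nu+1)T_n(f)}\big)\big|=|z_\nu|^d\ge c^d\nu^d .$$

For $s<d$, the uniform boundedness principle gives an odd $F\in C^s$ with unbounded traces. Passing to its real or imaginary part makes $F$ real. For odd $F$, the expansion (3.5) would force these traces to be bounded.

## 5. Conclusions

For real multilevel Toeplitz matrices with Hölder continuous symbols, the asymmetry of the flipped spectrum, measured by smooth test functions, stays bounded and is asymptotically determined by the values of $f$ on $\{0,\pi\}^d$. For $d\ge2$ and comparable level sizes, the distribution $\pm|f|$ is the first term of an expansion with remainder $o(1)$, provided that $f$ has more than $d/2$ derivatives and the test function has more than $d$. Neither threshold can be lowered.

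We have not settled the endpoint $s=d$ in Theorem 3.8 or the least smoothness of $F$ needed in Theorem 3.5. The corresponding expansions for the preconditioned sequences of [14] are also left open.
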